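# Sharp Limits on the Cost of Self-Supervised Multi-Coil MRI Training for Linearly Parameterized Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-supervised training for accelerated MRI replaces fully sampled targets with targets that contain a random fraction $q$ of the k-space columns. Klug, Atik, and Heckel found empirically that this takes many additional examples for single-coil Fourier measurements, but almost none for multi-coil data. We determine how small this cost can be. We consider independently sampled columns and well-specified models that are linear in their parameters and spread them evenly over the pixels. The cost is the large-sample ratio of self-supervised to supervised excess risk, each in the worst case over residuals of bounded covariance.

With $C$ coils, no learning method has a cost below an explicit function of $q$, $C$, and the noise level, which tends to $\max\{1,1/(qC)\}$ as the noise vanishes. The bound holds for every coil array and image size. For convolutional models with stationary features, suitable arrays approach it. Stochastic gradient training with the loss of Klug et al. is within a factor of two of optimal for balanced arrays. Over all arrays and noise levels, the supremum of the possible improvement is $\min\{C,1/q\}$.

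## 1 Introduction

Fully sampled MRI scans are slow to acquire, so reconstruction networks are often trained on undersampled targets. Klug, Atik, and Heckel [KAH23] asked how many additional examples such training needs. They proved a $1/N$ risk bound for linear denoising, and studied compressive sensing experimentally.

Their two compressive sensing experiments behave very differently. With targets containing a fraction $q=0.11$ of the non-center columns, self-supervised training lags well behind supervised training on single-coil measurements of natural images. On multi-coil MRI data with the same $q$, the gap is nearly absent. The authors trace this to a small gradient variance. This leaves open why the variance is small, and whether another loss or algorithm could do better.

We study both questions for well-specified, linearly parameterized models that treat all pixels evenly, with independently sampled target columns. Section 2 gives the assumptions and defines the worst-case cost. We show the following.

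- **The cost for a given coil array.** We compute the cost of stochastic gradient training with the loss of [KAH23], and prove a lower bound for all learning methods. For convolutional models with stationary features, a whitened loss attains the lower bound. Neither quantity depends on the features.

- **Sharp limits over all coil arrays.** We find the smallest cost that $C$ coils permit, and the smallest cost that any number of band-limited coils permit. The first is governed by the free binomial law and the second by the classical binomial law. For vanishing noise, we also characterize the optimal cost of every array geometrically, up to the sharp factor $e/(e-1)$.

- **Room for improvement.** No method improves on the loss of [KAH23] by more than a factor $\min\{C,1/q\}$, or by more than $2-q$ if the array is balanced. The first factor is sharp, and the second is approached by nearly balanced arrays when $q=1/C$.

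In this setting, a single coil costs exactly a factor $1/q$, and additional coils reduce the cost by an amount that we bound sharply.

**Related work.** Training on randomized targets goes back to noise2noise [Leh+18], with MRI versions in [Yam+20; MC23]. ENSURE [Agg+23] uses weighted projections onto the measured subspace, which is close in spirit to our whitened loss. The whitening itself is generalized least squares. Identifiability from incomplete measurements is studied in [TCD23], and [TD26] surveys the field and evaluates the finite-sample gap empirically. Wang et al. [Wan+25, App. B.2] observe numerically that multi-coil operators have a larger effective rank, and note that this makes learning easier. We are not aware of an earlier sample complexity bound for self-supervised training that captures the effect of the coils.

Our main inequality is related to frames with random erasures. Haikin, Zamir, and Gavish conjectured that the MANOVA spectrum is the most favorable one, and proved corresponding bounds for moments up to order four [HZG18; Hai+21]. Lemma 3 is a result of this type for the resolvent of Parseval frames with block erasures. Its proof turns a standard leave-one-out computation, as in [TH99], into an inequality valid in every dimension. Asymptotic freeness for randomized Fourier matrices is known in related settings [Tul+10; AF14], and we prove the version we need. The factor $e/(e-1)$ comes from an argument for submodular functions in [Cal+07].

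## 2 Background on self-supervised training with multi-coil targets

**Measurements.** Let $x\in\mathbb C^n$ be an image and $y$ the network input. As in [KAH23, Proposition 2], we do not prescribe how $y$ is obtained. Section 5.2 treats inputs that are undersampled measurements.

A coil array consists of diagonal matrices $S_1,\dots,S_C$ with $\sum_c S_c^*S_c=I$. Let $s_t\in\mathbb C^C$ be the unit vector of sensitivities at pixel $t\in\mathbb Z_n$. With $F$ the unitary Fourier transform, column $j\in\mathbb Z_n$ of k-space is
$$
T_jx=\big((FS_1x)_j,\dots,(FS_Cx)_j\big),\qquad\text{so that}\qquad \sum_jT_j^*T_j=I .
$$
The mask entries $m_j$ are independent Bernoulli variables with mean $q\in(0,1]$, and are independent of $(x,y)$. Let $A$ stack the $T_j$ with $m_j=1$. The target is
$$
y'=Ax+z,\qquad z\sim\mathcal{CN}(0,\sigma^2I),
$$
with independent noise and $\sigma>0$. The learner knows the array and receives $N$ independent copies of $(y,A,y')$. Supervised training is the fully sampled case $q=1$. For these masks, the loss of [KAH23] is
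$$
\ell_{\rm SS}=\tfrac1q\,\|Af_\theta(y)-y'\|^2. \tag{1}
$$

**Models.** Fix the distribution of $y$, and consider
$$
f_\theta(y)=f_0(y)+J(y)\theta,\qquad\theta\in\mathbb C^P .
$$
The functions $f_0$ and $J$ may be nonlinear. We assume $\mathbb E\|f_0\|^2<\infty$ and $\mathbb E\|J\|^4<\infty$, and parameterize so that $\mathbb E[J^*J]=I$. Let $J_t$ be the row of $J$ for pixel $t$. We call the model

- *homogeneous* if $\mathbb E\|J_t\|^2=P/n$ for all $t$;
- *stationary* if $\mathbb E[J_t^*J_t]=I/n$ for all $t$.

Stationary models are homogeneous. A dense linear layer on fixed features, like the estimator analyzed in [KAH23], is homogeneous. A circular convolutional layer on fixed features with a shift-invariant distribution is stationary.

**Cost of self-supervision.** For $\rho>0$, let $\mathcal P$ contain all joint distributions of the form
$$
x=f_{\theta^*}(y)+r,\qquad \|\theta^*\|\le1,\qquad \mathbb E[r\mid y]=0,\qquad \mathbb E[rr^*\mid y]\preceq\rho^2I .
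$$
With $R(f)=\mathbb E\|f(y)-x\|^2$, the *cost* of a method that returns $\hat f_N$ is
$$
\limsup_{N\to\infty}\ \frac{N}{(\rho^2+\sigma^2)P}\ \sup_{\mathcal P}\ \big(\mathbb E R(\hat f_N)-R(f_{\theta^*})\big).
$$
Theorem 1 with $q=1$ shows that optimal supervised training has cost one. The cost is therefore the factor by which the training set must grow to give the supervised worst-case guarantee.

**Quantities describing the array.** Let $\tau=\sigma^2/\rho^2$ and $\psi(h)=h/(h+\tau)$, and define
$$
G=\frac1n\sum_t s_ts_t^*,\qquad \gamma=\operatorname{tr}G^2,\qquad H=A^*A,\qquad \beta=\frac1n\,\mathbb E\operatorname{tr}\psi(H).
$$
The coil Gram matrix $G$ has trace one, so $1/C\le\gamma\le1$. An array is *balanced* if $G=I/C$.

We write everything for one-dimensional images. For two-dimensional images sampled by columns, $H$ splits into one block per image row. Theorem 1 and the lower bounds in Theorems 2 and 3 then hold with $\beta$ and $\gamma$ averaged over the rows.

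## 3 Finite sample theory for a given coil array

As in [KAH23], we train with one pass of the stochastic gradient method (SGM), started at zero. Besides (1), we consider the whitened loss
$$
\ell_{\rm W}=\big\|(AA^*+\tau I)^{-1/2}\,(Af_\theta(y)-y')\big\|^2. \tag{2}
$$

**Theorem 1.** *Consider a homogeneous model and any coil array, and let*
$$
\kappa=\frac1{(1+\tau)\beta},\qquad \kappa_{\rm SS}=\frac{q+\tau+(1-q)\gamma}{q(1+\tau)} .
$$

*(a) For every $N$ and every learning method, including methods that return functions outside the model,*
$$
\sup_{\mathcal P}\big(\mathbb E R(\hat f_N)-R(f_{\theta^*})\big)\ \ge\ \frac{P}{N\beta/\rho^2+\pi^2P}.
$$
*In particular, every method has cost at least $\kappa$.*

*(b) The smallest cost of the SGM on the loss (1), over all deterministic stepsizes, is $\kappa_{\rm SS}$.*

*(c) If the model is stationary, the SGM on the loss (2) with suitable stepsizes has cost $\kappa$.*

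The proof is in Appendix A. It also shows that if the residual has conditional covariance $\rho^2I$, then $\kappa_{\rm SS}$ is exactly the ratio of the self-supervised to the supervised gradient variance at $\theta^*$.

For one coil, $\kappa=\kappa_{\rm SS}=1/q$. With several coils, the variance caused by the mask is multiplied by $\gamma$, which can be as small as $1/C$.

## 4 Limits over all coil arrays

We now ask how small $\kappa$ can be. By Theorem 1, a lower bound on $\kappa$ applies to all learning methods for all homogeneous models.

### 4.1 Arrays with a given number of coils

A first bound comes from counting dimensions. Let $a=\min\{1,qC\}$. The expected spectral distribution of $H$ has mean $q$, and its mass $a'$ away from zero is at most $a$. Jensen's inequality gives
$$
\beta\le a'\,\psi(q/a')\le\Big(\frac1a+\frac\tau q\Big)^{-1}. \tag{3}
$$
Independent masks do not in general reach this bound. The following theorem gives the exact limit.

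**Theorem 2.** *For every $n$ and every array of $C$ coils,*
$$
\kappa\ \ge\ \kappa^*(q,C,\tau):=\frac{u+\sqrt{u^2-4(1+\tau)qC}}{2(1+\tau)qC},\qquad u=1+qC+\tau C .
$$
*The bound is sharp for all $q$, $C$, and $\tau$. If $S_c=C^{-1/2}D_c$, where the diagonal matrices $D_c$ have independent uniform signs, then $\kappa\to\kappa^*$ in probability as $n\to\infty$.*

The proof is in Appendix B. We express the traces of $\psi(H)$ and $(H+\tau I)^{-1}$ through the same leave-one-column-out matrices, and compare them by convexity. For random signs, $H$ is asymptotically an average of $C$ free projections, and the comparison becomes an equality.

**Discussion.** As $\tau\to0$, the bound tends to $\max\{1,1/(qC)\}$. At the threshold $qC=1$ and for fixed $C$,
$$
\kappa^*=1+\sqrt{(C-1)\tau}+O(\tau),
$$
whereas (3) only forces an overhead of order $\tau$. As $C\to\infty$, the bound tends to $(q+\tau)/(q(1+\tau))$. Thus coils can remove the cost of the missing columns, but not the cost of the noise.

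For illustration, take $q=0.11$ and $\tau=0.1$:

| Number of coils | 1 | 4 | 16 |
|---|---|---|---|
| Loss (1), balanced array | 9.09 | 3.57 | 2.20 |
| Lower bound, any method and array | 9.09 | 3.14 | 1.99 |

### 4.2 Smooth coils

Physical sensitivity maps are smooth, unlike random signs. Smoothness imposes its own limit, however many coils are used. The extremal example consists of the spatial harmonics familiar from SMASH [SM97].

**Theorem 3.** *Suppose all sensitivity maps lie in the span of the same $b\le n$ Fourier modes, and let $X\sim\mathrm{Binomial}(b,q)$. For any number of coils,*
$$
\kappa\ \ge\ \Big((1+\tau)\,\mathbb E\,\frac{X}{X+\tau b}\Big)^{-1}.
$$
*Equality holds for the harmonic array $S_c(t)=b^{-1/2}e^{2\pi ict/n}$, $c=1,\dots,b$.*

The proof is in Appendix C. As $\tau\to0$, the bound tends to $1/(1-(1-q)^b)$, which exceeds one whenever $q<1$.

Theorems 2 and 3 need the columns to be independent. Suppose $C=1/q$ divides $n$, the array is harmonic, and the mask selects every $C$-th column with a random offset. Then $H=qI$, and (3) is an equality.

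### 4.3 Arbitrary arrays at low noise

At low noise, coming close to Theorem 2 does not require a special array. Define
$$
\Phi=\min_{V}\Big(q\dim V+\frac{\#\{t:s_t\notin V\}}{n}\Big),
$$
where $V$ ranges over the subspaces of $\mathbb C^C$. This quantity does not depend on how the sensitivity vectors are arranged in space.

**Theorem 4.** *For every fixed array, the limit $\kappa_0=\lim_{\tau\to0}\kappa$ satisfies*
$$
\frac1\Phi\ \le\ \kappa_0\ \le\ \frac{e}{e-1}\cdot\frac1\Phi .
$$
*If $n\ge\max\{C,1/q\}$ and any $C$ of the vectors $s_t$ are linearly independent, then $\Phi=\min\{1,qC\}$. The constant $e/(e-1)$ cannot be reduced.*

The proof is in Appendix C. Every such array in general position is thus within a factor $1.59$ of the best possible one in the limit, even if it is smooth and far from balanced. How small $\tau$ must be depends on the conditioning of the array.

## 5 Consequences for self-supervised compressive sensing

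### 5.1 How far the loss can be improved

By Theorem 1, no method improves on the SGM with loss (1) by more than $\kappa_{\rm SS}/\kappa$ for homogeneous models. For stationary models, the loss (2) achieves this factor.

**Corollary 1.** *Every array of $C$ coils satisfies*
$$
\frac{\kappa_{\rm SS}}{\kappa}\le\min\Big\{1+(1-q)\gamma C,\ \ C,\ \ \frac1q\Big\}.
$$
*In particular, the ratio is at most $2-q$ for balanced arrays. Moreover:*

*(a) For fixed $q$ and $C$, the supremum of the ratio over $n$, $\tau$, and all arrays is $\min\{C,1/q\}$.*

*(b) For $q=1/C$ and every $\gamma_0\in[1/C,1)$, there is a sequence of arrays and noise levels along which $\gamma\to\gamma_0$ and the ratio tends to $1+(1-q)\gamma_0C$.*

The proof is in Appendix D. Large gains therefore require an unbalanced array. The loss (1) gives little weight to weak coil combinations, although they are informative as long as they lie above the noise.

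### 5.2 Inputs that are undersampled measurements

The hard distribution in Theorem 1(a) has a white residual. This cannot occur when $y$ consists of exact k-space columns of $x$, so we give a separate bound for that case.

Fix a set $\Omega$ of $pn$ input columns with $pC<1$. It may contain the center of k-space. Let $T_\Omega$ stack these columns, let $K=\ker T_\Omega$, and let $y$ take values in the range of $T_\Omega$. For features $\phi(y)\in\mathbb C^k$ with $\mathbb E[\phi\phi^*]=I$ and finite fourth moments, consider the data-consistent model
$$
f_W(y)=T_\Omega^\dagger y+W\phi(y),\qquad W:\mathbb C^k\to K,\qquad P=k\dim K .
$$
Restrict $\mathcal P$ to residuals in $K$, so that $y=T_\Omega x$.

**Proposition 1.** *In this setting, optimal supervised training has cost one, and every self-supervised method has cost at least*
$$
\kappa^*\Big(q,\ \frac{C(1-p)}{1-pC},\ \tau\Big).
$$

The proof is in Appendix D. In the notation of [KAH23], the expected fraction of acquired columns is $\mu=p+q(1-p)$. As $\tau\to0$, the bound tends to
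$$
\max\Big\{1,\ \frac{1-pC}{C(\mu-p)}\Big\}.
$$

## 6 Conclusion

For stationary, linearly parameterized models and independent target columns, we determined the optimal worst-case cost of self-supervised multi-coil training, and its infimum over all arrays with a given number of coils or a given bandwidth. The loss of [KAH23] is nearly optimal for balanced arrays, but can lose the entire benefit of the coils for unbalanced ones.

The results give a mechanism for the small gap observed in multi-coil MRI. We have not tested how much of that observation it explains, and the two experiments in [KAH23] also differ in their data and in the resampling of masks. Our theory does not cover learned features, misspecified models, or general variable-density masks. For inputs constrained to be undersampled measurements, our lower bound requires a fixed, noiseless input with $pC<1$.

## A Proof of Theorem 1 in Section 3

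We use two lemmas. The first removes the dependence on the features.

**Lemma 1.** *Let $g$ be a continuous function on $[0,1]$, and let $\bar g=\frac1n\mathbb E\operatorname{tr}g(H)$. For a homogeneous model, $\operatorname{tr}\mathbb E[J^*g(H)J]=P\bar g$. For a stationary model, $\mathbb E[J^*g(H)J]=\bar gI$.*

*Proof.* Let $U=\operatorname{diag}(e^{2\pi it/n})$. Since $T_jU=T_{j-1}$, conjugating $H$ by $U$ shifts the mask cyclically, which preserves its distribution. Hence $\mathbb Eg(H)$ commutes with $U$. The eigenvalues of $U$ are distinct, so $\mathbb Eg(H)$ is diagonal. Since $H$ and $J$ are independent,
$$
\mathbb E[J^*g(H)J]=\sum_t[\mathbb Eg(H)]_{tt}\ \mathbb E[J_t^*J_t].
$$
Both claims follow. ∎

The second is a standard analysis of the SGM that keeps the leading constant.

**Lemma 2.** *Let $(Z_k,\xi_k)$ be i.i.d., with $Z_k$ Hermitian, $\mathbb EZ_k=I$, $L=\mathbb E\|Z_k\|^2<\infty$, $\mathbb E[\xi_k\mid Z_k]=0$, and $v=\mathbb E\|\xi_k\|^2\in(0,\infty)$. Let*
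$$
\delta_k=(I-\alpha_kZ_k)\delta_{k-1}+\alpha_k\xi_k,\qquad e_k=\mathbb E\|\delta_k\|^2,
$$
*with deterministic $\delta_0$ and $e_0\le1$. For $\alpha_k=1/(k+L)$,*
$$
e_N\le v/N+O(\log^2N/N^2),
$$
*with a constant depending only on $L$ and an upper bound on $v$. If $e_0=1$, then $e_N\ge v/(N+v)$ for all deterministic real stepsizes.*

*Proof.* Expanding the square gives
$$
e_k=(1-2\alpha_k)e_{k-1}+\alpha_k^2\,\mathbb E\|Z_k\delta_{k-1}\|^2+\alpha_k^2v,
$$
where $e_{k-1}\le\mathbb E\|Z_k\delta_{k-1}\|^2\le Le_{k-1}$.

For the lower bound, minimizing over $\alpha_k$ yields
$$
e_k\ge(1-\alpha_k)^2e_{k-1}+\alpha_k^2v\ge(1/e_{k-1}+1/v)^{-1}.
$$
Thus $1/e_N\le1+N/v$.

For the upper bound, $\alpha_kL\le1$ gives $(k+L)e_k\le(k+L-1)e_{k-1}+v/(k+L)$, so $e_k=O(\log(k+1)/k)$. The expansion also gives
$$
(k+L)^2e_k\le(k+L-1)^2e_{k-1}+(L-1)e_{k-1}+v .
$$
Summing over $k$ yields $(N+L)^2e_N\le Nv+O(\log^2N)$. ∎

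**Proof of part (a).** Take $r\sim\mathcal{CN}(0,\rho^2I)$ independent of $y$. The excess risk of a function $\hat f$ is $\mathbb E_y\|\hat f(y)-f_{\theta^*}(y)\|^2$. Projecting $\hat f$ onto the model in $L^2$ does not increase it. Since $\mathbb E[J^*J]=I$, it suffices to bound $\mathbb E\|\hat\theta-\theta^*\|^2$ for estimators $\hat\theta$.

The distribution of $(y,A)$ does not depend on $\theta^*$. Given $(y,A)$,
$$
y'-Af_0(y)\sim\mathcal{CN}\big(AJ\theta^*,\ \rho^2(AA^*+\tau I)\big).
$$
We have $A^*(AA^*+\tau I)^{-1}A=\psi(H)$. One example therefore has Fisher information $2\iota_l$ for each of $\operatorname{Re}\theta^*_l$ and $\operatorname{Im}\theta^*_l$, where
$$
\iota_l=\rho^{-2}\big[\mathbb E\,J^*\psi(H)J\big]_{ll}.
$$
By Lemma 1, $\sum_l\iota_l=P\beta/\rho^2$.

Give the $2P$ real coordinates independent priors with density $w^{-1}\cos^2(\pi s/(2w))$ on $[-w,w]$, where $w=(2P)^{-1/2}$. Then $\|\theta^*\|\le1$, and each prior has Fisher information $\pi^2/w^2=2\pi^2P$.

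For a smooth scalar family and an absolutely continuous prior density vanishing at its endpoints, the van Trees inequality [GL95] bounds the Bayes squared error below by the reciprocal of the sum of the expected data information and the prior information. We apply it to each coordinate, conditionally on the others, and then use convexity:
$$
\mathbb E\|\hat\theta-\theta^*\|^2\ge\sum_{l=1}^P\frac{2}{2N\iota_l+2\pi^2P}\ge\frac{P}{N\beta/\rho^2+\pi^2P}.
$$
Finally, $\rho^2/\beta=(\rho^2+\sigma^2)\kappa$.

**Proof of part (b).** The gradient of (1) with respect to $\bar\theta$ is $Z(\theta-\theta^*)-\xi$, where
$$
Z=J^*HJ/q,\qquad \xi=J^*(Hr+A^*z)/q .
$$
Here $\mathbb EZ=I$ because $\mathbb EH=qI$, and $\mathbb E[\xi\mid y,A]=0$. Moreover,
$$
v\le q^{-2}\operatorname{tr}\mathbb E\big[J^*(\rho^2H^2+\sigma^2H)J\big],
$$
with equality if $\mathbb E[rr^*\mid y]=\rho^2I$. Independence of the mask entries gives
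$$
\mathbb EH^2=q^2I+q(1-q)\sum_j(T_j^*T_j)^2 .
$$
Since $T_jT_j^*=G$, we get $\frac1n\mathbb E\operatorname{tr}H^2=q^2+q(1-q)\gamma$. By Lemma 1, the bound on $v$ equals $(\rho^2+\sigma^2)P\kappa_{\rm SS}$. Both directions now follow from Lemma 2 with $\delta_k=\theta_k-\theta^*$. For the lower bound, take a white residual and $\|\theta^*\|=1$.

**Proof of part (c).** Divide (2) by $\beta$, which only rescales the stepsizes. Its gradient has the same form, with
$$
Z=J^*\psi(H)J/\beta,\qquad \xi=J^*A^*(AA^*+\tau I)^{-1}(Ar+z)/\beta .
$$
Stationarity and Lemma 1 give $\mathbb EZ=I$. Given $(y,A)$, the vector $Ar+z$ is centered and has covariance at most $\rho^2(AA^*+\tau I)$. Hence
$$
v\le\rho^2\beta^{-2}\operatorname{tr}\mathbb E[J^*\psi(H)J]=\rho^2P/\beta .
$$
By Lemma 2 the cost is at most $\kappa$, and by part (a) it equals $\kappa$. ∎

## B Proof of Theorem 2 in Section 4

For real $C\ge1$, define
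$$
Q(s)=(1-s)(qC-s)-\tau s(C-s)=(1+\tau)s^2-us+qC .
$$
With $a=\min\{1,qC\}$, we have $Q(0)>0\ge Q(a)$. Thus the smaller root $\beta^*$ lies in $(0,a]$, and the larger root is at least $a$. The quadratic formula gives $\kappa^*=1/((1+\tau)\beta^*)$. Also, $\beta^*\to a$ as $\tau\to0$.

### B.1 The lower bound

The bound $\kappa\ge\kappa^*$ is the case $d=n$ of the following lemma.

**Lemma 3.** *Let $T_j$ be finitely many matrices with $d$ columns and $D\le Cd$ rows in total, such that $\sum_jT_j^*T_j=I_d$. Let $H=\sum_jm_jT_j^*T_j$ with independent $m_j\sim\mathrm{Bernoulli}(q)$. Then $\beta=\frac1d\mathbb E\operatorname{tr}\psi(H)$ satisfies $\beta\le\beta^*$.*

*Proof.* Let $B=(H+\tau I)^{-1}$, and define
$$
X_j=T_j\big(H-m_jT_j^*T_j+\tau I\big)^{-1}T_j^*,\qquad Y_j=X_j(I+X_j)^{-1}.
$$
Both matrices are independent of $m_j$. The eigenvalues of $Y_j$ lie in $[0,1)$, and $X_j=Y_j(I-Y_j)^{-1}$. The Woodbury identity gives
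$$
T_jBT_j^*=m_jY_j+(1-m_j)X_j. \tag{4}
$$

We sum the traces in (4) in two ways. First, weighting by $m_j$ gives
$$
d\beta=\mathbb E\operatorname{tr}(HB)=q\sum_j\mathbb E\operatorname{tr}Y_j .
$$
The mean eigenvalue of the $Y_j$, averaged over the mask and over all $D$ eigenvalues, is therefore $\lambda=d\beta/(qD)$. It satisfies $\beta/(qC)\le\lambda<1$.

Second, $\sum_jT_j^*T_j=I$ and $\tau B=I-\psi(H)$ give
$$
\frac{d(1-\beta)}{\tau}=\mathbb E\operatorname{tr}B=d\beta+(1-q)\sum_j\mathbb E\operatorname{tr}X_j .
$$
The function $s\mapsto s/(1-s)$ is convex on $[0,1)$. By Jensen's inequality,
$$
\sum_j\mathbb E\operatorname{tr}X_j\ \ge\ \frac{D\lambda}{1-\lambda}\ \ge\ \frac{d\beta/q}{1-\beta/(qC)}=\frac{d\beta C}{qC-\beta}.
$$
Combining the last two displays yields
$$
\frac{1-\beta}{\tau}\ \ge\ \beta+\frac{(1-q)\beta C}{qC-\beta}=\frac{\beta(C-\beta)}{qC-\beta}.
$$
Since $\beta<qC$, this says $Q(\beta)\ge0$. Since also $\beta<1$, we have $\beta<a$, so $\beta$ lies below the larger root. Hence $\beta\le\beta^*$. ∎

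### B.2 Random signs attain the bound

Let $\Pi=F^*\operatorname{diag}(m)F$ and $\Pi_c=D_c\Pi D_c$. The $\Pi_c$ are projections, and $H=\frac1C\sum_c\Pi_c$. Write $\varphi_n=\frac1n\mathbb E\operatorname{tr}$, with the expectation over both the mask and the signs. Then $\varphi_n(\Pi_c)=q$.

**The projections are asymptotically free.** The matrix $\Delta=\Pi-qI$ has entries
$$
\Delta_{tt'}=\frac1n\sum_j(m_j-q)\,e^{2\pi ij(t-t')/n}.
$$
By Hoeffding's inequality, $\mathbb E|\Delta_{tt'}|^k=O_k(n^{-k/2})$ uniformly in $t,t'$. Let $c_1,\dots,c_k$ satisfy $c_{l-1}\ne c_l$ for $2\le l\le k$. With $t_{k+1}=t_1$,
$$
\varphi_n\Big(\prod_{l=1}^k(\Pi_{c_l}-qI)\Big)=\frac1n\sum_{t_1,\dots,t_k}\mathbb E\Big[\prod_l\Delta_{t_lt_{l+1}}\Big]\ \mathbb E\Big[\prod_lD_{c_l}(t_l)D_{c_l}(t_{l+1})\Big].
$$

Suppose that some $t_l$ with $2\le l\le k$ differs from all the other indices. Then $D_{c_{l-1}}(t_l)D_{c_l}(t_l)$ is centered and independent of the remaining signs, so the term vanishes. Every contributing tuple therefore takes at most $(k+1)/2$ distinct values.

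There are $O_k(n^{(k+1)/2})$ such tuples. By Hölder's inequality, each term is $O_k(n^{-k/2})$. The whole expression is thus $O_k(n^{-1/2})$.

Since $\Pi_c^2=\Pi_c$, every polynomial in the $\Pi_c$ is a fixed linear combination of $I$ and such alternating centered products. All mixed moments therefore converge to those of $C$ free projections of trace $q$. The spectrum of $H$ lies in $[0,1]$, so $\varphi_n(\psi(H))$ converges to the corresponding value $\beta_\infty(\tau)$ for free projections.

**Evaluating the limit.** For a bounded self-adjoint element with Cauchy transform $g=g(\zeta)$, the R-transform is defined by $\zeta g-1=g\,\mathcal R(g)$ for large $|\zeta|$. It is additive over free summands [NS06].

For a projection of trace $q$, we have $g=q/(\zeta-1)+(1-q)/\zeta$. Thus $w=g\mathcal R(g)$ equals $q/(\zeta-1)$, and eliminating $\zeta$ gives
$$
g\,(w+q)=w(1+w). \tag{5}
$$
For the sum of $C$ free projections, additivity gives $\zeta g-1=Cw$, with $g$ and $w$ related by (5). At $\zeta=-C\tau$ with $\tau$ large,
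$$
g=-\frac{1-\beta_\infty}{C\tau},\qquad w=-\frac{\beta_\infty}{C}.
$$
Substituting into (5) gives $Q(\beta_\infty)=0$. By analyticity in $\tau$, this identity holds for all $\tau>0$. Lemma 3 gives $\beta_\infty\le\beta^*$, so $\beta_\infty=\beta^*$.

Finally, $\beta^*-\beta$ is nonnegative for every choice of signs, and its mean tends to zero. Hence $\beta\to\beta^*$ in probability. ∎

## C Proofs of Theorems 3 and 4 in Section 4

**Proof of Theorem 3.** Define the power spectrum of the array by
$$
\omega_l=\sum_c\Big|\frac1n\sum_tS_c(t)e^{-2\pi ilt/n}\Big|^2 .
$$
By Parseval's identity, $\omega$ is a probability vector, and it is supported on the $b$ given modes. For the $k$-th Fourier basis vector $v_k$, we have $v_k^*Hv_k=\sum_l\omega_lm_{k+l}$. Since $\psi$ is concave,
$$
\beta=\frac1n\sum_k\mathbb E\,v_k^*\psi(H)v_k\ \le\ \mathbb E\,\psi\Big(\sum_l\omega_lm_l\Big).
$$
The right-hand side is concave and symmetric in the $b$ weights. It is therefore largest for uniform weights, where it equals $\mathbb E[X/(X+\tau b)]$.

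For the harmonic array, $H$ is diagonal in the Fourier basis, with entries $\frac1b\sum_{c=1}^bm_{k+c}$. Both inequalities are then equalities. ∎

**Proof of Theorem 4.** For a set $M$ of columns, let $\operatorname{rk}(M)$ be the rank of the matrix stacking $T_j$, $j\in M$. Let $\Gamma(s)=\mathbb E\operatorname{rk}(M)$ when each column belongs to $M$ independently with probability $s$. As $\tau\to0$, $\operatorname{tr}\psi(H)$ tends to the rank of $H$, so $\kappa_0=n/\Gamma(q)$. We show that
$$
(1-1/e)\,n\Phi\le\Gamma(q)\le n\Phi .
$$
Note that $T_j$ maps the unit vector of pixel $t$ to a nonzero multiple of $s_t$.

*Upper bound on $\Gamma(q)$.* Fix $V$. The pixels with $s_t\in V$ contribute at most $|M|\dim V$ to the rank, and every other pixel contributes at most one. Take expectations and minimize over $V$.

*Lower bound on $\Gamma(q)$.* For a subspace $E\subseteq\mathbb C^n$, let
$$
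h(E)=n-\dim E+q\sum_j\dim(T_jE).
$$
Since $T_j(E\cap E')\subseteq T_jE\cap T_jE'$, we have
$$
h(E+E')+h(E\cap E')\le h(E)+h(E').
$$
The function $h$ takes finitely many values, and this inequality shows that a sum of minimizers is a minimizer. Moreover, $h(UE)=h(E)$ for the matrix $U$ from Lemma 1. Summing a minimizer over its images under the powers of $U$ gives a $U$-invariant minimizer.

Since $U$ is diagonal with distinct eigenvalues, this minimizer is spanned by a set of pixels. Let $V$ be the span of their sensitivity vectors. Then $\dim(T_jE)=\dim V$ for all $j$, and $n-\dim E\ge\#\{t:s_t\notin V\}$. Hence $\min h\ge n\Phi$.

Applying this bound to $E=\bigcap_{j\in M}\ker T_j$ shows that every $M$ satisfies
$$
\operatorname{rk}(M)+q\sum_j\big(\operatorname{rk}(M\cup\{j\})-\operatorname{rk}(M)\big)\ge n\Phi .
$$
Following [Cal+07], we turn this into a differential inequality. Since the rank is monotone,
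$$
\Gamma'(s)=\sum_j\mathbb E\big[\operatorname{rk}(M\cup\{j\})-\operatorname{rk}(M\setminus\{j\})\big]\ \ge\ \frac{n\Phi-\Gamma(s)}{q}.
$$
Integrating from $\Gamma(0)=0$ to $s=q$ gives $\Gamma(q)\ge(1-1/e)n\Phi$.

*General position and sharpness.* If any $C$ sensitivity vectors are independent, a subspace of dimension $k<C$ contains at most $k$ of them. Its value in the definition of $\Phi$ is then at least $qk+1-k/n\ge1$. The subspaces $\{0\}$ and $\mathbb C^C$ have values $1$ and $qC$, so $\Phi=\min\{1,qC\}$.

The harmonic array with $C\le n$ coils is in general position by the Vandermonde determinant. For $q=1/C$ it has $\Phi=1$, and Theorem 3 gives $\kappa_0=1/(1-(1-1/C)^C)$. This tends to $e/(e-1)$ as $C\to\infty$. ∎

## D Proofs for Section 5

**Proof of Corollary 1.** By (3), $\beta\le q/(q+\tau)$ and $\beta\le qC$. Therefore
$$
\frac{\kappa_{\rm SS}}{\kappa}=\frac{\beta(q+\tau)}{q}+\frac{\beta(1-q)\gamma}{q}\le1+(1-q)\gamma C. \tag{6}
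$$
Next, $\gamma\le1$ gives $\kappa_{\rm SS}\le1/q$, while (3) and $q\le a$ give $\kappa\ge1/a$. The ratio is thus at most $a/q=\min\{C,1/q\}$.

For $C=1$ the ratio equals one. For $C\ge2$, fix $\gamma_0\in[1/C,1)$ and choose positive weights $g_c$ with $\sum_cg_c=1$ and $\sum_cg_c^2=\gamma_0$. Set $S_c=\sqrt{g_c}\,D_c$ with random signs. By the law of large numbers, $\gamma\to\gamma_0$ in probability. With $\eta=C\min_cg_c$,
$$
H=\sum_cg_c\Pi_c\ \succeq\ \eta\cdot\frac1C\sum_c\Pi_c .
$$
By monotonicity of eigenvalues, $\beta$ is at least the value for the equally weighted array at noise level $\tau/\eta$. By Appendix B, that value converges in probability to $\beta^*(\tau/\eta)$, which tends to $a$ as $\tau\to0$.

Since $\beta\le a$, there is a sequence of arrays and noise levels with $\tau\to0$, $\beta\to a$, and $\gamma\to\gamma_0$. By the identity in (6), the ratio tends to
$$
\frac aq\big(q+(1-q)\gamma_0\big).
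$$
Letting $\gamma_0\to1$ proves (a), and setting $q=1/C$ proves (b). ∎

**Proof of Proposition 1.** Let $d=\dim K$, so that $d\ge n(1-pC)>0$. The maps $T_j$ with $j\in\Omega$ vanish on $K$. The restrictions $\tilde T_j=T_j|_K$ for $j\notin\Omega$ therefore satisfy $\sum_{j\notin\Omega}\tilde T_j^*\tilde T_j=I_K$. They have $Cn(1-p)\le C'd$ rows in total, where $C'=C(1-p)/(1-pC)$.

Let $H_K=\sum_{j\notin\Omega}m_j\tilde T_j^*\tilde T_j$ and $\beta_K=\frac1d\mathbb E\operatorname{tr}\psi(H_K)$. By Lemma 3,
$$
\frac{1}{(1+\tau)\beta_K}\ge\kappa^*(q,C',\tau).
$$

Take $r\sim\mathcal{CN}(0,\rho^2I_K)$ independent of $y$, and parameterize $W$ by its entries in an orthonormal basis of $K$. Then $\mathbb E[J^*J]=I$ and $\mathbb E[JJ^*]=kI_K$. The proof of Theorem 1(a) applies with $A$ restricted to $K$, and now
$$
\sum_l\iota_l=\frac{k}{\rho^2}\,\mathbb E\operatorname{tr}\psi(H_K)=\frac{P\beta_K}{\rho^2}.
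$$
Every method therefore has cost at least $1/((1+\tau)\beta_K)$, which proves the lower bound.

For $q=1$ we have $H_K=I_K$, so the cost is at least one. The SGM on (1) then has $Z=J^*J$ and $v\le(\rho^2+\sigma^2)P$, and attains cost one by Lemma 2. ∎
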